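# Certifying Confidence via Truncated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Levine, Feizi and Goldstein showed that the distribution of a classifier's scores under Gaussian noise yields tight bounds on its expected score at every nearby input. Their proof rests on a two-part variant of the Neyman-Pearson lemma. In this work, we prove the same theorem from a more elementary fact: an intersection of two events is no more likely than either event. We write the perturbed Gaussian as a superposition of truncations of the clean Gaussian and apply this fact to each truncation. The proof is self-contained. It chooses no likelihood-ratio cutoff or Lagrange multiplier, takes no derivatives, and has no exceptional cases. It gives the upper bound, the lower bound, and the baseline certificate based on means.

## 1 Introduction

Small perturbations of an input can change the output of a neural network drastically. Randomized smoothing limits this effect by averaging the network over Gaussian noise, and it comes with provable guarantees [3, 11]. Kumar et al. [7] extended these guarantees from class labels to confidence scores. Their main theorem takes bounds on the cumulative distribution function (CDF) of a score at one input and returns bounds on the expected score throughout an $\ell_2$-ball.

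The usual explanation of such results is that two nearby Gaussians share most of their samples. The usual proofs solve an extremal problem instead: among all classifiers with a given mean, find the one that maximizes a weighted integral.

In this work, we give a proof that only counts shared samples. If we discard every sample outside some region, the surviving votes for a class can exceed neither the original votes nor the surviving samples. The perturbed Gaussian is an exact superposition of populations truncated in this way. Adding up these obvious bounds gives the sharp certificate.

**Related work:** Theorems 1 and 2, the rounding of scores to thresholds, and the worst-case classifiers of Appendix B are due to Kumar et al. [7]. Zargarbashi et al. [12] extend the CDF bound to discrete data. Chiang et al. [2] certify percentiles by smoothing indicators of score thresholds, as we also do.

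The statement of Lemma 3 is known as well. For sets, it is the Gaussian shift inequality of Li and Kuelbs [9]. In the smoothing literature, it has been derived by hypothesis testing [3], by a gradient estimate [11], by a reduction to one dimension [8], and by Lagrangian duality [13].

Our technique of slicing a function into level sets and comparing intersections with nested sets is borrowed from the classical proof of the Hardy-Littlewood rearrangement inequality [10, Theorem 3.4]. The bound on an intersection is the upper Fréchet-Hoeffding bound, and the same principle underlies cost-efficient payoffs in finance [1, 5]. Our contribution is the resulting proof of the confidence certificate, which we have not seen in the smoothing literature. It assumes none of the results just cited.

## 2 Background and Notation

The base classifier is a measurable map $f:\mathbb{R}^d\to(a,b)^k$, where $a<b$ are real, and $f_i$ is the score of a fixed class $i$. This covers both confidence measures of [7]: softmax scores lie in $(0,1)$ and margins lie in $(-1,1)$. Fix $\sigma>0$ and let $\delta\sim\mathcal N(0,\sigma^2I)$. For any bounded measurable function $g$, write
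$$\bar g(x)=\mathbb E[g(x+\delta)].$$

Let $\Phi_\sigma$ be the CDF of $\mathcal N(0,\sigma^2)$, viewed as an increasing bijection from $[-\infty,\infty]$ to $[0,1]$. For $r\in\mathbb R$ and $p\in[0,1]$, define
$$T_r(p)=\Phi_\sigma\big(\Phi_\sigma^{-1}(p)+r\big).$$
This quantity is nondecreasing in both $p$ and $r$, and $T_{-r}$ is the inverse of $T_r$.

The certificate takes as input bounds on the probabilities
$$p_{i,s}(x)=\mathbb P\big(f_i(x+\delta)\ge s\big).$$
As in [7], these come from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [4, 6]. It states that the empirical CDF of $m$ independent, identically distributed real samples is uniformly within $\epsilon=\sqrt{\ln(2/\alpha)/(2m)}$ of the true CDF with probability at least $1-\alpha$, for $\alpha\in(0,1)$. Apply it to $-f_i(x+\delta)$, and let $\hat p_s$ be the fraction of sampled scores that are at least $s$. With probability at least $1-\alpha$,
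$$\max\{\hat p_s-\epsilon,0\}\le p_{i,s}(x)\le\min\{\hat p_s+\epsilon,1\}\quad\text{for all } s. \tag{1}$$
The DKW inequality only supplies the hypothesis of Theorem 2. The rest of the argument is deterministic.

## 3 Certifying Confidence Scores

We first state the two certificates of [7] and then prove the main one. Throughout, $R\ge0$ is finite.

### 3.1 The baseline certificate

The first certificate uses only the mean score. Its one-step derivation is in Appendix A.

**Theorem 1** (Kumar et al. [7]). *Suppose that $0\le\underline p\le\frac{\bar f_i(x)-a}{b-a}\le\overline p\le1$. Then, for every $x'$ with $\|x'-x\|_2\le R$,*
$$a+(b-a)\,T_{-R}(\underline p)\;\le\;\bar f_i(x')\;\le\;a+(b-a)\,T_R(\overline p).$$

### 3.2 The CDF-based certificate

The main certificate uses the distribution of the score.

**Theorem 2** (Kumar et al. [7]). *Let $a<s_1\le\dots\le s_n<b$, and set $s_0=a$ and $s_{n+1}=b$. Suppose that*
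$$0\le\underline p_j\le p_{i,s_j}(x)\le\overline p_j\le1\qquad(j=1,\dots,n). \tag{2}$$
*Then, for every $x'$ with $\|x'-x\|_2\le R$,*
$$\bar f_i(x')\;\ge\;a+\sum_{j=1}^n(s_j-s_{j-1})\,\Phi_\sigma\big(\Phi_\sigma^{-1}(\underline p_j)-R\big) \tag{3}$$
*and*
$$\bar f_i(x')\;\le\;s_1+\sum_{j=1}^n(s_{j+1}-s_j)\,\Phi_\sigma\big(\Phi_\sigma^{-1}(\overline p_j)+R\big). \tag{4}$$

If $\underline p_j$ and $\overline p_j$ are taken from (1), then with probability at least $1-\alpha$ both bounds hold for all $R$ and all such $x'$ at once. Since (1) is uniform in $s$, the thresholds may be chosen after seeing the samples. Neither bound can be improved, as we verify in Appendix B.

### 3.3 Proof of Theorem 2

**Lemma 3.** *If $g:\mathbb R^d\to[0,1]$ is measurable and $\|x'-x\|_2\le R$, then*
$$T_{-R}(\bar g(x))\le\bar g(x')\le T_R(\bar g(x)).$$

*Proof.* Write $x'=x+ru$, where $u$ is a unit vector and $0\le r\le R$, and let $X=x+\delta$. The density of $x'+\delta$ is the density of $X$ multiplied by
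$$L(z)=\exp\left(\frac{r\,u^T(z-x)-r^2/2}{\sigma^2}\right).$$
Let $C_t=\{z:L(z)>t\}$. Since $L=\int_0^\infty\mathbf 1_{C_t}\,dt$, Tonelli's theorem gives, for every measurable $h\ge0$,
$$\mathbb E[h(x'+\delta)]=\int_0^\infty\mathbb E\big[h(X)\mathbf 1_{C_t}(X)\big]\,dt. \tag{5}$$

Let $q=\Phi_\sigma^{-1}(\bar g(x))$ and $H=\{z:u^T(z-x)\ge-q\}$. As $u^T\delta\sim\mathcal N(0,\sigma^2)$, we have
$$\mathbb P(X\in H)=\bar g(x),\qquad \mathbb P(x'+\delta\in H)=\Phi_\sigma(q+r).$$
Both $H$ and $C_t$ are half-spaces with inward normal $u$ (possibly empty or all of $\mathbb R^d$), so one contains the other. Because $g\mathbf 1_{C_t}$ is at most $g$ and at most $\mathbf 1_{C_t}$,
$$\mathbb E\big[g(X)\mathbf 1_{C_t}(X)\big]\;\le\;\min\{\mathbb P(X\in H),\,\mathbb P(X\in C_t)\}\;=\;\mathbb P(X\in H\cap C_t). \tag{6}$$
Integrate over $t$, using (5) with $h=g$ on the left and $h=\mathbf 1_H$ on the right:
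$$\bar g(x')\le\Phi_\sigma(q+r)\le T_R(\bar g(x)).$$
Exchanging $x$ and $x'$ gives $\bar g(x)\le T_R(\bar g(x'))$, and applying $T_{-R}$ gives the lower bound. $\square$

Now let $g_j=\mathbf 1\{f_i\ge s_j\}$, so that $\bar g_j(x)=p_{i,s_j}(x)$. At every point of $\mathbb R^d$,
$$a+\sum_{j=1}^n(s_j-s_{j-1})\,g_j\;\le\;f_i\;\le\;s_1+\sum_{j=1}^n(s_{j+1}-s_j)\,g_j. \tag{7}$$
Indeed, where exactly $l$ of the numbers $s_1,\dots,s_n$ are at most $f_i$, this reads $s_l\le f_i\le s_{l+1}$. Evaluate (7) at $x'+\delta$ and take expectations. The coefficients of the $g_j$ are nonnegative, and Lemma 3 together with (2) gives
$$T_{-R}(\underline p_j)\le\bar g_j(x')\le T_R(\overline p_j).$$
This proves (3) and (4). $\square$

## 4 Comparison with earlier proofs

### 4.1 What is removed from the original proof?

The proof in [7] establishes a two-part Neyman-Pearson lemma by splitting and recombining integrals. It then selects $2n$ likelihood-ratio cutoffs with prescribed probabilities, identifies the resulting sets as half-spaces, and treats the two bounds separately. A second two-part lemma is proved for Theorem 1. Here, (5) and (6) replace both lemmas and all the cutoffs.

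Such cutoffs need not exist when $x'=x$, or when a probability bound equals $0$ or $1$. The latter happens in (1) at extreme thresholds. These cases are easy to treat by hand, but Section 3.3 covers them as written.

### 4.2 What is removed from the shortest known routes?

One can already shorten the original argument by combining (7) with a published proof of Lemma 3. Counting the proof of that lemma, the routes compare as follows.

| Route | Work needed for Lemma 3 |
|---|---|
| Hypothesis testing [3] | Choose a cutoff, compare signed integrals on its two sides, and cancel. |
| Gradient estimate [11] | Differentiate $\Phi_\sigma^{-1}\circ\bar g$, maximize a Gaussian moment under a mean constraint, and integrate along a segment. |
| One-dimensional reduction [8] | Integrate out $d-1$ coordinates, change variables, and minimize a weighted integral under a mean constraint. |
| Duality [13] | Form a Lagrangian, optimize over the classifier, and optimize over the multiplier. |
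| This work | Bound an intersection by the smaller of two probabilities, and integrate. |

Each earlier route must show that a half-space is extremal for a continuously varying weight. Identity (5) reduces this to weights with values in $\{0,1\}$, where the bound follows from monotonicity of expectation alone.

The closest competitor is the textbook form of the Neyman-Pearson argument. It integrates $(\mathbf 1_H-g)(L-\lambda)\ge0$, with $\lambda$ the value of $L$ on the boundary of $H$. That argument also fits in a few lines and uses the same $L$ and $H$, so our gain over it is in ingredients rather than length. We need no $\lambda$, no sign check on the two sides of $H$, no cancellation, and no separate treatment of $q=\pm\infty$. The price is one interchange of nonnegative integrals.

## 5 Conclusion

The CDF-based certificate follows from rounding the score and bounding the votes that survive a truncation. Nothing is lost in adding up the truncations, because one half-space attains all of their bounds simultaneously. The Gaussian distribution enters only to make the truncation regions parallel half-spaces and to evaluate the probability of $H$.

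## 6 Broader Impact

A short proof makes a robustness guarantee easier to audit and to teach. The guarantee itself is unchanged. It controls how far a score can move under perturbation, and says nothing about whether that score is well calibrated.

## A Proof of Theorem 1

Apply Lemma 3 to $g=(f_i-a)/(b-a)$ and use the monotonicity of $T_{\pm R}$. $\square$

## B Tightness of Theorem 2

Assume that $\underline p_j\le\overline p_j$, that both sequences are nonincreasing in $j$, and that equal thresholds have equal bounds. The bounds from (1) have these properties. Removing repeated thresholds changes neither (3) nor (4), so we may take the $s_j$ to be distinct.

Fix a unit vector $u$, and let $x'=x+Ru$ and $w(z)=u^T(z-x)$. For $0<\eta<\min_{0\le j\le n}(s_{j+1}-s_j)$, define
$$f^-=a+\eta+\sum_{j=1}^n(s_j-s_{j-1})\,\mathbf 1\{w\le\Phi_\sigma^{-1}(\underline p_j)\},$$
$$f^+=s_1-\eta+\sum_{j=1}^n(s_{j+1}-s_j)\,\mathbf 1\{w\ge-\Phi_\sigma^{-1}(\overline p_j)\}.$$

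In each sum, the indicated sets shrink as $j$ grows. Where exactly $l$ of its indicators equal one, $f^-$ equals $s_l+\eta$, and likewise $f^+$ equals $s_{l+1}-\eta$. Hence each function takes values in $(a,b)$ and is at least $s_j$ exactly where its $j$th indicator equals one. At $x+\delta$, this event has probability $\underline p_j$ for $f^-$ and $\overline p_j$ for $f^+$. Both functions therefore satisfy (2).

Finally, $w(x'+\delta)\sim\mathcal N(R,\sigma^2)$. So $\mathbb E[f^-(x'+\delta)]$ is the right side of (3) plus $\eta$, and $\mathbb E[f^+(x'+\delta)]$ is the right side of (4) minus $\eta$. Letting $\eta\to0$ shows that the two bounds are the infimum and supremum of $\bar f_i(x')$ over all scores satisfying (2). $\square$
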